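# Counting the Kernels Needed for Stable Sampling of Streams of Diracs: Shannon meets Ramsey

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a stream has at most $K$ Diracs in every interval of length $\tau$, so that its local rate of innovation is at most $\rho=2K/\tau$. It is acquired with $P$ kernels, each followed by a uniform sampler. Call the acquisition stable if it preserves distances between streams, measured at a time resolution $\Delta$, up to a factor that does not depend on $K$. Stability requires a total sampling rate of order at least $\rho\Lambda$, where $\Lambda=\log(1/(\rho\Delta))$. In this paper we determine how many kernels it takes to come within a constant factor of this rate. When $\Lambda$ lies between a large constant and a small multiple of $\log K$, the answer is $\Theta(\log K)$. The lower bound holds for kernels of any shape and support and rests on a Ramsey-type property of sets of frequencies. The same argument shows that a single kernel cannot remain stable as $K\to\infty$ at any rate that is a bounded multiple of $\rho$ and at most $1/(3\Delta)$. The upper bound is attained by random splines of compact support. It holds for infinite streams, with no grid, separation or gap assumption, and comes with a local algorithm that recovers the stream at resolution $\Delta$ with constant noise amplification.

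## I. Introduction

A signal with finite rate of innovation (FRI) can be determined by uniform samples although it is not bandlimited [24]. Dragotti, Vetterli and Blu [8] showed that one kernel of compact support is enough, even for an infinite stream of Diracs. They also observed that their reconstruction deteriorates in noise as the number $K$ of Diracs handled together grows, and they proposed oversampling as a remedy.

This leaves a basic question. Is the deterioration caused by the choice of kernel and algorithm, or by the architecture itself, in which a time-invariant filter feeds a uniform sampler? If the architecture is at fault, by how much must it be enlarged?

To cover both questions we allow $P$ kernels and a sampling period $T$. The samples are

$$y_{p,n}=\langle x(t),\varphi_p(t-nT)\rangle,\qquad p=1,\dots,P,\quad n\in\mathbb Z. \tag{1}$$

The case $P=1$ is the setup of [8]. The model also contains periodic nonuniform sampling and linear periodically time-varying front ends, with $P$ the number of samples per period.

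Later FRI schemes treat infinite streams made of separated bursts [21], process the samples sequentially [17], or optimize the kernels against noise [3], [22]. The multichannel scheme of [12] reaches the rate of innovation with $2K$ channels. These works do not give a worst-case noise amplification independent of $K$.

Such guarantees are familiar in compressed sensing. A Gaussian matrix preserves the norms of $k$-sparse vectors in $\mathbb R^n$ with the optimal number of rows, of order $k\log(en/k)$ [10]. Applied window by window, it needs one channel for each row. Random filters were proposed as a time-invariant substitute [20]. For random convolutions [14] and for random block diagonal matrices in an incoherent basis [9], order $k\log^2k\log^2n$ measurements suffice. For random Fourier measurements, order $k\log(en/k)\log(2k)$ suffice [6]. Extra logarithms are known to be necessary for certain randomly chosen Fourier and Hadamard measurements [1], [4], but those results do not exclude a better design of the filters.

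In this paper we show that the architecture is at fault, and we find the size of the repair. Let $\rho$ be the local rate of innovation, $R=P/(\rho T)$ the oversampling factor, $\Delta$ the resolution, and $\Lambda=\log(1/(\rho\Delta))$. Fix a bound on the condition number. If $\Lambda$ is large enough and $R\le e^{\Lambda/2}$, then every choice of kernels that meets the bound satisfies

$$R\ \ge\ c\,\Lambda\Big(1+\frac{\log K}{P+\Lambda}\Big)^{3/10}.$$

Conversely, $O(\log(K\Lambda))$ kernels of compact support achieve $R=O(\Lambda)$ with any prescribed condition number greater than one. Hence, for $\Lambda$ between a large constant and a small multiple of $\log K$, the optimal order of the rate is reached with $\Theta(\log K)$ kernels and no fewer.

The converse uses the cube lemma of Ramsey theory [19]. Related arguments appear in harmonic analysis, where parallelepipeds obstruct the $\Lambda(p)$ property [11], and in Bourgain's observation that a dense set of Walsh functions spans a concentrated function (see [13]). Here we show that every bank of few kernels nearly annihilates some sparse pattern on a large set of frequencies. We then use a cube in that set to build a poorly sensed signal that is close to being sparse in every window. The direct part rests on a bound for the block diagonal matrices of [9] that has no extra logarithms once each block has logarithmically many rows.

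Section II describes the signals, the kernels and the notion of stability. Section III proves the converse. Section IV constructs the kernels and derives the threshold. Section V treats reconstruction from noisy samples, and Section VI concludes.

## II. On Signals, Kernels and Stability

Logarithms are natural, $\chi(\theta)=e^{2\pi i\theta}$, and $\|\cdot\|$ is the Euclidean or $\ell_2$ norm. The measure of a set $E$ in $\mathbb T=\mathbb R/\mathbb Z$ is written $|E|$. The letters $c,C$ denote positive constants, which are absolute unless we say otherwise.

### A. Streams of Diracs at a Given Resolution

Let $\mathcal X$ be the set of streams $x(t)=\sum_ka_k\delta(t-t_k)$ with real amplitudes and at most $K$ Diracs in every half-open interval of length $\tau$. The locations are arbitrary. We put

$$\rho=2K/\tau,\qquad \Lambda=\log\frac1{\rho\Delta},$$

and assume throughout that $\Lambda\ge2$.

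Two Diracs may be arbitrarily close, so distances must be measured at a finite resolution. Following the multiresolution viewpoint of [8, Sec. IV], let $\beta$ be the B-spline of degree $L-1$ supported on $[0,L)$, where $L\ge 1$ is fixed. Define the *fine samples* of $x$ and the associated seminorm by

$$u_l=\langle x(t),\beta(Lt/\Delta-l)\rangle,\qquad \|x\|_\Delta=\|u\|.$$

These are the samples that a fast device with a kernel of width $\Delta$ would deliver. Each Dirac affects at most $L$ of them.

### B. Banks of Kernels

A *bank* consists of a period $T$ and arbitrary real functions $\varphi_1,\dots,\varphi_P$. We write $Sx$ for the samples (1) and $R=P/(\rho T)$ for the oversampling factor. For any integer $b\ge1$, the same samples come from a bank with $bP$ kernels and period $bT$. We call this *regrouping*. It does not change $R$.

Stability is defined as for unions of subspaces in [15].

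*Definition 1:* A bank is $\kappa$-stable at resolution $\Delta$ if, for some $A>0$ and all $x,x'\in\mathcal X$ with finitely many Diracs,

$$A\|x-x'\|_\Delta\le\|Sx-Sx'\|\le\kappa A\|x-x'\|_\Delta. \tag{2}$$

The left inequality limits the effect of noise. The right one limits the energy of the samples, so that noise cannot be defeated by amplification.

The converse needs less than (2). It uses only the condition

$$\|a\|\le\|Sx\|\le\kappa\|a\|\quad\text{for all finite }x\in\mathcal X\text{ whose Diracs are at least }\Delta\text{ apart}. \tag{3}$$

In such a stream, different Diracs affect different fine samples. The shifts of $\beta$ are nonnegative and sum to one, so $L^{-1/2}\|a\|\le\|x\|_\Delta\le\|a\|$. After rescaling the kernels, (2) therefore implies (3) with $\kappa\sqrt L$ in place of $\kappa$. Since the kernels are real, (3) extends to complex amplitudes by taking real and imaginary parts.

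## III. The Limits of Sampling with Few Kernels

In this section $K\ge8$, the bank satisfies (3), and $B=\log(17\kappa)$.

### A. A Pattern That Is Almost Invisible at Many Frequencies

Let $D=\lfloor T/\Delta\rfloor$. A *pattern* is a vector $v\in\mathbb R^D$. For a finitely supported sequence $f$, set

$$x_{v,f}(t)=\sum_n\sum_{i=0}^{D-1}f(n)\,v_i\,\delta(t-nT-i\Delta).$$

These Diracs are at least $\Delta$ apart, and their amplitudes have norm $\|v\|\|f\|$. Call $v$ *admissible* if $x_{v,f}\in\mathcal X$ when $f$ is the unit impulse, and let $g_v(n)\in\mathbb R^P$ be the samples of that stream. Then

$$Sx_{v,f}=g_v*f.$$

By (3), applied to single Diracs, $g_v$ is square summable. Its Fourier transform $G_v(\theta)=\sum_ng_v(n)\chi(-n\theta)$ takes values in $\mathbb C^P$ and is linear in $v$.

*Lemma 1:* Let $\mathcal V$ be a set of $N$ admissible patterns of norm at most one, with mutual distances at least $\eta$. Suppose that

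$$N>2(1+16\kappa/\eta)^{2P}. \tag{4}$$

Then there are distinct $v',v''\in\mathcal V$ such that $v=(v'-v'')/\|v'-v''\|$ satisfies

$$\big|\{\theta:\|G_v(\theta)\|\le1/4\}\big|\ge N^{-2}.$$

*Proof:* By (3) and Parseval's identity, the average of $\|G_{v'}(\theta)\|^2$ over $v'\in\mathcal V$ has integral at most $\kappa^2$. This average is therefore at most $2\kappa^2$ on a set of measure at least $1/2$. For $\theta$ in that set, at least $N/2$ of the vectors $G_{v'}(\theta)$ lie in the ball of radius $2\kappa$ in $\mathbb R^{2P}$.

By comparison of volumes, that ball contains at most $(1+16\kappa/\eta)^{2P}$ points at mutual distances greater than $\eta/4$. So two of the vectors are within $\eta/4$ of each other. There are fewer than $N^2/2$ pairs, and one pair must occur on a set of measure at least $N^{-2}$. □

We shall use a standard family of patterns. Suppose that $qJ\le D$, and divide the first $qJ$ positions into $q$ *slots* of $J$ consecutive positions. Put one Dirac of amplitude $q^{-1/2}$ in each slot. There are $J^q$ such patterns, and at most $2^qJ^{q/2}$ of them differ from a given one in fewer than $q/2$ slots. Greedy selection gives

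$$N\ge(J/4)^{q/2} \tag{5}$$

unit patterns with mutual distances at least $\eta=1$.

### B. From a Large Set of Frequencies to a Sparse Signal

Divide $\mathbb Z$ into blocks $[bW,(b+1)W)$. Call a finitely supported sequence *$(s,W)$-sparse* if it has at most $s$ nonzero entries in each block. The next lemma is the core of the converse. It assumes nothing about the shape of the set $E$.

*Lemma 2:* Let $s,W$ be positive integers, and let $g\in\ell_2(\mathbb Z;\mathbb C^P)$ have Fourier transform $G$. Suppose that $\|f\|\le\|g*f\|\le\kappa\|f\|$ for all $(s,W)$-sparse complex sequences $f$. Suppose also that $E=\{\theta:\|G(\theta)\|\le1/4\}$ has measure at least $e^{-\ell}$, where $\ell\ge1$. Then $s<W$ and

$$\frac sW\le23\,\kappa^2\Big(\frac{\ell}{\log W}\Big)^{3/10}. \tag{6}$$

*Proof:* If $s\ge W$, the lower bound holds for every finitely supported $f$. Testing it on truncated exponentials shows that the Fejér means of $\|G\|^2$ are at least one. Then $\|G\|\ge1$ almost everywhere, contrary to $|E|>0$. Hence $s<W$. This proves (6) when $\log W<4\ell$.

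Otherwise, let $d\ge1$ be the largest integer with

$$2^{d+1}\ell\le\log W. \tag{7}$$

We proceed in four steps.

*1. Extend the hypothesis to all sequences.* For a finitely supported $f$ with blocks $f_b$, put

$$\Gamma(f)^2=\frac1s\sum_b\|f_b\|_1^2.$$

Write $f=f'+f''$, where $f'$ keeps the $s$ entries of largest modulus in each block. The entries of $f''_b$ have moduli at most $\|f_b\|_1/s$, and these moduli sum to at most $\|f_b\|_1$.

The polytope $\{z\in[0,1]^W:\sum_i z_i\le s\}$ has only $0/1$ vertices. Thus $f''_b$ is a convex combination of vectors with at most $s$ nonzero entries, each of modulus at most $\|f_b\|_1/s$ (compare [7]). Taking products over the blocks, $f''$ is a convex combination of $(s,W)$-sparse sequences of norm at most $\Gamma(f)$. Hence $\|f''\|\le\Gamma(f)$ and $\|g*f''\|\le\kappa\Gamma(f)$, and

$$\|g*f\|\ge\|f\|-2\kappa\Gamma(f). \tag{8}$$

We also get $\|g*f\|\le\kappa(1+\sqrt W)\|f\|$, so $G$ is essentially bounded.

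*2. Find many cubes in $E$.* For $\alpha\in\mathbb T^d$, let

$$E_\alpha=\{\theta:\ \theta+\nu\cdot\alpha\in E\text{ for all }\nu\in\{0,1\}^d\}.$$

Appending one coordinate $\alpha'$ to $\alpha$ gives $\int|E_{(\alpha,\alpha')}|\,d\alpha'=|E_\alpha|^2$. By induction and Jensen's inequality, $\int|E_\alpha|\,d\alpha\ge|E|^{2^d}$. So $|E_\alpha|>0$ for a set of $\alpha$ of measure at least $e^{-\ell2^d}$.

*3. Select a cube that is well spread over the blocks.* On $\mathbb T^d$ define

$$F(\omega)=\prod_{j=1}^d\frac{1+\chi(\omega_j)}{\sqrt2}.$$

Then $\int|F|^2=1$ and $\int|F|=\gamma^d$, where $\gamma^2=8/\pi^2<2^{-3/10}$. Put

$$V(\alpha)=\int_{\mathbb T^d}\Big(\frac1W\sum_{n=0}^{W-1}|F(\omega+n\alpha)|-\gamma^d\Big)^2d\omega.$$

When $\omega$ and $\alpha$ are independent and uniform, the points $\omega+n\alpha$ are uniform and pairwise independent. Therefore $\int V\le1/W$. By Markov's inequality and (7), the set where $V>\gamma^{2d}$ has measure at most

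$$\gamma^{-2d}/W\le2^de^{-2\ell2^d}<e^{-\ell2^d}.$$

We can thus fix $\alpha$ such that $|E_\alpha|>0$, $V(\alpha)\le\gamma^{2d}$, and $1,\alpha_1,\dots,\alpha_d$ are rationally independent. We then fix $\theta\in E_\alpha$ such that all the points $\theta_\nu=\theta+\nu\cdot\alpha$ are Lebesgue points of $G$. These points are distinct.

*4. Test the filter.* Let $f_Q$ vanish outside $0\le n<QW$, and on that range let

$$f_Q(n)=\chi(n\theta)F(n\alpha)=2^{-d/2}\sum_\nu\chi(n\theta_\nu).$$

Denote by $\psi_\nu$ the exponential $\chi(n\theta_\nu)$ truncated to the same range. The quantity $\|g*\psi_\nu-G(\theta_\nu)\psi_\nu\|^2/(QW)$ is a Fejér mean of $\|G-G(\theta_\nu)\|^2$ at $\theta_\nu$. It tends to zero as $Q\to\infty$, because $G$ is bounded and $\theta_\nu$ is a Lebesgue point. Distinct exponentials are asymptotically orthogonal, so

$$\frac{\|f_Q\|^2}{QW}\to1,\qquad\frac{\|g*f_Q\|^2}{QW}\to2^{-d}\sum_\nu\|G(\theta_\nu)\|^2\le\frac1{16}.$$

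By Weyl's theorem the points $bW\alpha$, $b\ge0$, are equidistributed in $\mathbb T^d$. Consequently

$$\frac{\Gamma(f_Q)^2}{QW}\to\frac Ws\big(\gamma^{2d}+V(\alpha)\big)\le\frac{2W}s\gamma^{2d}.$$

Inserting these limits in (8) gives $s/W\le15\kappa^2\gamma^{2d}\le15\kappa^22^{-3d/10}$. Since $d$ is maximal in (7), $2^{-d}<4\ell/\log W$, and (6) follows. □

### C. Lower Bounds on the Sampling Rate

We apply the two lemmas to three families of patterns.

*1. Any number of kernels.* This case is the usual packing bound of compressed sensing [10], adapted to kernels of unlimited support. Regroup by a large integer $b$, and take the family (5) with

$$J=\lceil8/(\rho\Delta)\rceil,\qquad q=\lfloor bT/(J\Delta)\rfloor.$$

A slot has length at least $4\tau/K$, so an interval of length $\tau$ meets at most $K/4+2$ slots. The patterns are thus admissible. A difference $v$ of two patterns has at most two Diracs per slot, so $x_{v,f}\in\mathcal X$ for every $f$.

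As at the start of the proof of Lemma 2, this forces $\|G_v\|\ge\|v\|$ almost everywhere. Condition (4) must then fail, which means that $(J/4)^{q/2}\le2(17\kappa)^{2bP}$. Let $b\to\infty$, and use $J\Delta\le9/\rho$ and $\log(J/4)\ge\Lambda$. We obtain

$$R\ge\frac{\Lambda}{36B}. \tag{9}$$

*2. An estimate for sparse patterns.* Suppose that Lemma 1 applies to patterns with at most $q$ nonzero entries, where $4q\le\sqrt K$. Such patterns are automatically admissible. The resulting unit pattern $v$ has at most $2q$ nonzero entries. Take

$$W=\lceil\tau/T\rceil,\qquad s=\lfloor K/(4q)\rfloor.$$

An interval of length $\tau$ meets at most $W+1$ consecutive periods, and these lie in at most two blocks. Hence $x_{v,f}\in\mathcal X$ whenever $f$ is $(s,W)$-sparse, and Lemma 2 applies to $g_v$ with $\ell=2\log N$.

It gives $W\ge s+1>\sqrt K$. In particular $W\ge2$, so $W\le2\tau/T=4KR/P$. Since $s\ge K/(8q)$, we have $s/W\ge P/(32qR)$. Now (6) yields

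$$R\ge\frac{c}{\kappa^2}\,\frac Pq\Big(\frac{\log K}{\log N}\Big)^{3/10}. \tag{10}$$

*3. Rates of at most $1/(3\Delta)$.* If $P/T\le1/(3\Delta)$, then $D\ge3P$. Take $q=3P$ and $\eta^{-1}=\lceil600\kappa^2\rceil$. The unit ball of $\mathbb R^{3P}$ contains $N=\eta^{-3P}$ points at mutual distances at least $\eta$. Condition (4) holds because

$$2(17\kappa/\eta)^{2P}\le(578\kappa^2)^P\eta^{-2P}<N.$$

Moreover $\log N\le9PB$. If $12P\le\sqrt K$, then (10) gives

$$R\ge\frac{c}{\kappa^2}\Big(\frac{\log K}{PB}\Big)^{3/10}. \tag{11}$$

If $12P>\sqrt K$, then $(\log K)/P$ is bounded by an absolute constant, and (11) follows from (9).

*4. Finer resolutions.* Suppose that $\Lambda\ge50B$ and $R\le e^{\Lambda/2}$. Regroup by $\lceil\Lambda/P\rceil$. The new bank has period $T'$ and $P'$ kernels, where $\Lambda\le P'\le P+\Lambda$. Take

$$q=\lceil24BP'/\Lambda\rceil,\qquad J=\lceil e^{\Lambda/2}\rceil.$$

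Then $q\le25BP'/\Lambda\le P'/2$. The slots fit in one period, since

$$qJ\le P'e^{\Lambda/2}\le P'e^\Lambda/R=T'/\Delta.$$

The family (5) has at least $e^{\Lambda q/8}\ge(17\kappa)^{3P'}$ members. Keep $N=\lfloor2(17\kappa)^{2P'}\rfloor+1$ of them. Then (4) holds and $\log N\le3BP'$. If $2(P+\Lambda)\le\sqrt K$, then $4q\le\sqrt K$, and (10) applied to the regrouped bank gives

$$R\ge\frac{c\,\Lambda}{\kappa^2B^{13/10}}\Big(\frac{\log K}{P+\Lambda}\Big)^{3/10}. \tag{12}$$

In the remaining case $(\log K)/(P+\Lambda)\le2$, and (12) again follows from (9).

We have proved the following result.

*Theorem 1:* Let $K\ge8$ and $\Lambda\ge2$. Consider any bank of $P$ real kernels that satisfies (3), and put $B=\log(17\kappa)$.

(a) The oversampling factor satisfies (9).

(b) If the total rate $P/T$ is at most $1/(3\Delta)$, it satisfies (11).

(c) If $\Lambda\ge50B$ and $R\le e^{\Lambda/2}$, it satisfies (12).

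The same conclusions hold for every bank that is $\kappa$-stable at resolution $\Delta$, with $\kappa\sqrt L$ in place of $\kappa$.

Part (b) answers the first question of the introduction. Take $P=1$, a bounded oversampling factor, and a rate of at most $1/(3\Delta)$. Then the condition number tends to infinity with $K$, even if the kernel is redesigned for each $K$ and the Diracs are never closer than $\Delta$.

## IV. Sampling with Logarithmically Many Kernels of Compact Support

In the frequency domain, a bank acts as a block diagonal matrix with $P$ rows in each block. We study such matrices first and then return to streams.

We use three facts about Gaussian vectors. Here $g$ is a standard Gaussian vector and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

1. For a closed set $\mathcal C$ of positive measure, $\mathbb E\exp(\operatorname{dist}(g,\mathcal C)^2/4)\le1/\mathbb P(g\in\mathcal C)$ [16].
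2. If $G$ is a standard Gaussian matrix with $P$ rows, the increment of $\|Gz\|-\sqrt P\|z\|$ between $z$ and $z'$ has sub-Gaussian norm at most $C\|z-z'\|$ [23, Th. 9.1.3].
3. Let $X$ be a centered process on a subset $\mathcal T$ of the Euclidean unit ball, with $0\in\mathcal T$, $X_0=0$ and $\|X_\zeta-X_{\zeta'}\|_{\psi_2}\le\|\zeta-\zeta'\|$. Then
$$\big(\mathbb E\sup_{\mathcal T}X_\zeta^2\big)^{1/2}\le C\big(1+\mathbb E\sup_{\mathcal T}\langle g,\zeta\rangle\big).$$
This is Talagrand's comparison theorem [23, Ths. 8.5.5 and 8.6.1].

### A. Block Diagonal Gaussian Matrices

Let $U_r:\mathbb R^n\to\mathbb R^{n'}$, $r=1,\dots,M$, be linear maps such that

$$\sum_r\|U_rv\|^2=\|v\|^2\ \text{ for all }v,\qquad\|U_rv\|^2\le\frac1M\ \text{ for all coordinate vectors }v. \tag{13}$$

For $1\le k\le n$, let $\Sigma$ be the set of unit vectors with at most $k$ nonzero entries. We begin with one row per block.

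*Lemma 3:* If $g_1,\dots,g_M$ are independent standard Gaussian vectors, then

$$\mathbb E\sup_{v\in\Sigma}\Big(\sum_r\langle g_r,U_rv\rangle^2\Big)^{1/2}\le C\Big(\sqrt{\frac{k\log(en/k)}M}+\sqrt{\log(2M)}\Big).$$

*Proof:* We sort the numbers $\langle g_r,U_rv\rangle$ into dyadic levels. A separate bound for each level would pay for the choice of $v$ many times. Instead, we carry one hyperbolic cosine potential through all the levels, as in balancing games [18], and correct the Gaussian vectors whenever it grows too fast.

*1. Define the corrections.* Put

$$\lambda=\sqrt{M\log(en/k)},\qquad\Psi(z)=\sum_{a=1}^n\cosh(\lambda z_a).$$

A *word* of depth $j$ is a sequence $s=(s_1,\dots,s_j)$ of vectors in $\{0,\pm1\}^M$ with disjoint supports. Let $|s_i|$ be the size of the support of $s_i$, and let $|s|=\sum_i|s_i|$. We attach to each word a random vector $z_s\in\mathbb R^n$ that depends only on the $g_r$ with $r$ in the supports of its entries.

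Start from $z_\emptyset=0$. If $s'$ is the word $s$ with its last entry removed, set

$$z(\gamma)=z_{s'}+2^{-j}\sum_{r\in\operatorname{supp}s_j}s_j(r)\,U_r^{\mathsf T}\gamma_r.$$

When the $\gamma_r$ are independent standard Gaussian vectors, each coordinate of the added term has variance at most $4^{-j}|s_j|/M$. Therefore, for fixed $z_{s'}$,

$$\mathbb E_\gamma\Psi(z(\gamma))\le\exp\Big(\frac{\lambda^24^{-j}|s_j|}{2M}\Big)\Psi(z_{s'}).$$

Let $\mathcal C_s$ be the set of $\gamma$ for which $\Psi(z(\gamma))$ is at most $1+2^{-j}$ times the right-hand side. It is closed and convex. By Markov's inequality its Gaussian measure is at least $2^{-j-1}$.

Let $\tilde g$ be the point of $\mathcal C_s$ nearest to $(g_r)_{r\in\operatorname{supp}s_j}$, let $d_s$ be the distance between the two, and define $z_s=z(\tilde g)$. If $s_j=0$, this means $z_s=z_{s'}$ and $d_s=0$.

*2. Bound all corrections at once.* The supports in a word are disjoint, so the $g_r$ with $r\in\operatorname{supp}s_j$ are independent of $z_{s'}$. Fact 1 gives $\mathbb Ee^{d_s^2/4}\le2^{j+1}$.

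The sum of $(4M)^{-|s|}$ over words of depth $j$ is at most $(1+1/(2M))^{Mj}\le e^{j/2}$. Hence

$$\Xi=\sum_{j\ge1}\ \sum_{s\text{ of depth }j}8^{-j}(4M)^{-|s|}e^{d_s^2/4}$$

has mean at most $2\sum_{j\ge1}(\sqrt e/4)^j\le2$. Put $\xi=\log(1+\Xi)$. Then $\mathbb E\xi\le\log3$, and every word of depth $j$ satisfies

$$d_s^2\le4\big(|s|\log(4M)+j\log8+\xi\big). \tag{14}$$

*3. Choose the word for a given $v$.* Let $v\in\Sigma$ and $m_r=\langle g_r,U_rv\rangle$, and assume $m\ne0$. Put $s_j(r)=\operatorname{sign}m_r$ if $2^{-j}<|m_r|/\|m\|\le2^{1-j}$, and $s_j(r)=0$ otherwise. This defines a finite word $s$. The vector $w=\sum_j2^{-j}s_j$ satisfies

$$\|w\|^2=\sum_j4^{-j}|s_j|\le1,\qquad\langle w,m\rangle\ge\|m\|/2.$$

Let $d_j$ be the distance attached to the prefix of depth $j$. Replace each $g_r$ by its correction and apply the Cauchy–Schwarz inequality twice. By (13) and the disjointness of the supports,

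$$\langle w,m\rangle\le\langle v,z_s\rangle+\sum_j2^{-j}d_j\Big(\sum_{r\in\operatorname{supp}s_j}\|U_rv\|^2\Big)^{1/2}\le\langle v,z_s\rangle+\Big(\sum_j4^{-j}d_j^2\Big)^{1/2}.$$

Since $\sum_j4^{-j}\sum_{i\le j}|s_i|\le4/3$, inequality (14) bounds the last term by $C\sqrt{\log(2M)+\xi}$.

By construction, $\Psi(z_s)\le en\exp(\lambda^2/(2M))$. The $i$-th largest modulus among the coordinates of $z_s$ is thus at most $\lambda^{-1}\log(2en/i)+\lambda/(2M)$. Summing squares over $i\le k$ gives

$$\langle v,z_s\rangle\le C\sqrt k\Big(\frac{\log(en/k)}\lambda+\frac\lambda M\Big)=2C\sqrt{\frac{k\log(en/k)}M}.$$

Neither bound depends on $v$. Taking expectations completes the proof. □

*Lemma 4:* Let $G_1,\dots,G_M$ be independent standard Gaussian $P\times n'$ matrices, and put

$$\eta=\sqrt{\frac{k\log(en/k)}{PM}}+\sqrt{\frac{\log(2M)}P}.$$

Then

$$\mathbb E\sup_{v\in\Sigma}\Big|\frac1P\sum_r\|G_rU_rv\|^2-1\Big|\le C(\eta+\eta^2).$$

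*Proof:* Let $\mu$ be the mean norm of a standard Gaussian vector in $\mathbb R^P$, so that $|\mu-\sqrt P|\le1$. The processes $Z_r(z)=\|G_rz\|-\mu\|z\|$ are independent, centered and positively homogeneous. By Fact 2 and independence, $X_\zeta=\sum_rZ_r(\zeta_r)$ satisfies $\|X_\zeta-X_{\zeta'}\|_{\psi_2}\le C\|\zeta-\zeta'\|$.

Consider the subset of the unit ball

$$\mathcal T=\{(w_rU_rv)_r:\ v\in\Sigma,\ w_r\ge0,\ \|w\|\le1\}.$$

Treating the positive and negative values of $Z_r(U_rv)$ separately and using homogeneity, we get

$$Y:=\sup_{v\in\Sigma}\Big(\sum_rZ_r(U_rv)^2\Big)^{1/2}\le2\sup_{\mathcal T}|X_\zeta|.$$

The quantity $\mathbb E\sup_{\mathcal T}\langle g,\zeta\rangle$ is at most the left-hand side in Lemma 3. Fact 3 therefore gives $(\mathbb EY^2)^{1/2}\le C\sqrt P\,\eta$.

By the triangle inequality and (13), for every $v\in\Sigma$,

$$\Big|\Big(\frac1P\sum_r\|G_rU_rv\|^2\Big)^{1/2}-1\Big|\le\frac{Y+1}{\sqrt P}.$$

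The claim follows from $|t^2-1|\le2|t-1|+|t-1|^2$. □

### B. Infinite Streams of Diracs

Fix $0<\delta\le1/4$ and a large absolute constant $C_0$. Choose

$$P=\lceil C_0\delta^{-2}\log(2KL\Lambda)\rceil,\qquad M=\Big\lceil\frac{KL\Lambda}{\log(2KL\Lambda)}\Big\rceil,\qquad D=\Big\lceil\frac{L\tau}{M\Delta}\Big\rceil,$$

and put $n=MD$ and $T=D\Delta/L$. Since $L\tau/\Delta=2KLe^\Lambda\ge M$, we have

$$2KLe^\Lambda\le n\le4KLe^\Lambda,\qquad\tau\le MT\le2\tau. \tag{15}$$

In particular $R\le PM/(2K)\le C\delta^{-2}L\Lambda$. The kernels are the splines

$$\varphi_p(t)=\sum_{l=0}^{n-1}h_{p,l}\,\beta(Lt/\Delta-l), \tag{16}$$

where the $h_{p,l}$ are independent centered Gaussian variables of variance $1/(PM)$. They are supported in $[0,3\tau]$. In terms of the fine samples, $Sx=\mathbf Au$, where

$$(\mathbf Au)_{p,j}=\sum_{l=0}^{n-1}h_{p,l}\,u_{l+jD}.$$

Divide the fine samples into blocks $[bn,(b+1)n)$. Each block depends on an interval of length at most $3\tau$. For $x\in\mathcal X$, it thus has at most $k_1=3KL$ nonzero entries, wherever the Diracs lie. This is the benefit of compact support.

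Let $k=4k_1$, and let $\varepsilon$ be the supremum of $|\|\mathbf Au\|^2-1|$ over real unit sequences $u$ supported in $[0,2n)$ with at most $k$ nonzero entries. We bound $\varepsilon$ and then pass to the whole line.

*1. Make the filters complex.* Let $\mathbf A'$ be an independent copy of $\mathbf A$, and put $\mathbf A_{\mathbb C}=\mathbf A+i\mathbf A'$. For real $u$ we have $\|\mathbf A_{\mathbb C}u\|^2=\|\mathbf Au\|^2+\|\mathbf A'u\|^2$ and $\mathbb E\|\mathbf A'u\|^2=\|u\|^2$. Jensen's inequality gives

$$\mathbb E\varepsilon\le\mathbb E\sup_u\big|\|\mathbf A_{\mathbb C}u\|^2-2\big|.$$

*2. Pass to the frequency domain.* Group the entries of $u$ into consecutive vectors $u(a)\in\mathbb R^D$, $0\le a<2M$. Group the complex coefficients likewise into $P\times D$ matrices $h(a)$, $0\le a<M$. Define

$$H(\theta)=\sum_{a=0}^{M-1}h(a)\chi(a\theta),\qquad U_rv=\frac1{\sqrt M}\sum_{a=0}^{M-1}v(a)\chi(-ra/M),$$

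and the folded vector

$$u_\theta(a)=\chi(-a\theta)\big[u(a)+\chi(-M\theta)u(a+M)\big],\qquad0\le a<M.$$

Then $\|u_\theta\|^2\le2$ and $\int_0^1\|u_\theta\|^2d\theta=1$. By Parseval's identity,

$$\|\mathbf A_{\mathbb C}u\|^2=\int_0^1\sum_{r=1}^M\|H(\theta+r/M)\,U_ru_\theta\|^2\,d\theta. \tag{17}$$

Fix $\theta$ and identify $\mathbb C$ with $\mathbb R^2$. The maps $U_r$ satisfy (13) on $\mathbb R^{2n}$, and $u_\theta$ has at most $2k$ nonzero real coordinates. The discrete Fourier transform is unitary, so the real and imaginary parts of all entries of the matrices $\sqrt P\,H(\theta+r/M)$ are independent standard Gaussian variables.

Thus the maps $z\mapsto\operatorname{Re}\big(\sqrt P\,H(\theta+r/M)z\big)$ are independent standard Gaussian $P\times2D$ matrices. The same is true of the imaginary parts. Apply Lemma 4 to each of these two families, and integrate over $\theta$ in (17). This gives $\mathbb E\varepsilon\le C(\eta+\eta^2)$, with $\eta$ as in that lemma.

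By (15), $k\le n$ and $\log(en/k)\le\Lambda$. Our choice of $P$ and $M$ then gives $\eta\le C\delta/\sqrt{C_0}$. If $C_0$ is large enough, Markov's inequality shows that $\varepsilon\le\delta/3$ with probability at least $9/10$.

*3. Join the blocks.* The matrix $\mathbf A^{\mathsf T}\mathbf A-I$ commutes with shifts by $n$, and it couples only equal or adjacent blocks. Let $v$ and $v'$ be supported in such blocks, with at most $2k_1$ nonzero entries each. The principal submatrix on the union of their supports has norm at most $\varepsilon$, so

$$|\langle(\mathbf A^{\mathsf T}\mathbf A-I)v,v'\rangle|\le\varepsilon\|v\|\|v'\|. \tag{18}$$

Summing over blocks, $|\|\mathbf Av\|^2-\|v\|^2|\le3\varepsilon\|v\|^2$ for every $v\in\ell_2$ with at most $2k_1$ nonzero entries per block. The fine samples of a difference of two streams in $\mathcal X$ have this sparsity.

These steps establish the following theorem.

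*Theorem 2:* Let $K,L\ge1$, $\Lambda\ge2$ and $0<\delta\le1/4$. The bank (16) has $P=\lceil C_0\delta^{-2}\log(2KL\Lambda)\rceil$ kernels supported in $[0,3\tau]$ and oversampling factor $R\le C\delta^{-2}L\Lambda$. On the event $\varepsilon\le\delta/3$, which has probability at least $9/10$,

$$(1-\delta)\|x-x'\|_\Delta^2\le\|Sx-Sx'\|^2\le(1+\delta)\|x-x'\|_\Delta^2$$

for all finite or infinite streams $x,x'\in\mathcal X$ with $\|x-x'\|_\Delta<\infty$.

### C. The Number of Kernels

By Theorems 1(a) and 2, for fixed $L$ and $\kappa>1$ the lowest $\kappa$-stable rate is of order $\rho\Lambda$. We can now say how many kernels this rate requires.

*Theorem 3:* Fix $L\ge1$ and $\kappa>1$, and let $C_1$ be any sufficiently large constant, depending on $L$ and $\kappa$. There are positive constants $c_2,C_2,\Lambda_0$, depending only on $L,\kappa,C_1$, with the following property. Suppose that

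$$\Lambda_0\le\Lambda\le c_2\log K.$$

Let $P^*$ be the least number of kernels in a bank that is $\kappa$-stable at resolution $\Delta$ and has total sampling rate at most $C_1\rho\Lambda$. Then

$$c_2\log K\le P^*\le C_2\log K.$$

The upper bound is attained with kernels of compact support.

*Proof:* Choose $\delta\le1/4$ with $(1+\delta)/(1-\delta)\le\kappa^2$, and let $C_1\ge C\delta^{-2}L$. We may take $c_2\le1$ and $\Lambda_0\ge3$, so that $K\ge8$ and $\Lambda\le\log K$. Theorem 2 then gives the upper bound.

For the lower bound, increase $\Lambda_0$ so that $\Lambda\ge50\log(17\kappa\sqrt L)$ and $C_1\Lambda\le e^{\Lambda/2}$ whenever $\Lambda\ge\Lambda_0$. Theorem 1(c) applies to every bank under consideration. Together with $R\le C_1\Lambda$, it gives $P+\Lambda\ge c_3\log K$, where $c_3>0$ depends only on $L,\kappa,C_1$. Take $c_2=\min(1,c_3/2)$. □

## V. Reconstruction from Noisy Samples

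Consider the bank of Theorem 2 on the event $\varepsilon\le\delta/3$, so that $\varepsilon\le1/12$. We observe $y=\mathbf Au+\mathbf e$, where $u$ contains the fine samples of some $x\in\mathcal X$ and $\mathbf e$ is arbitrary noise.

We use iterative hard thresholding [5] with a blockwise sparsity model, as in [2]. Let $\mathcal H$ keep the $k_1$ entries of largest modulus in each block. Starting from $u^{(0)}=0$, set

$$u^{(i+1)}=\mathcal H\big[u^{(i)}+\mathbf A^{\mathsf T}(y-\mathbf Au^{(i)})\big]. \tag{19}$$

Each iteration consists of two finite filtering operations and one selection per block. A block of $u^{(i)}$ therefore depends only on samples taken within time $O(i\tau)$ of it.

Let $r_b^{(i)}$ be the norm of $u^{(i)}-u$ on block $b$. Let $\mathbf e_b$ be the noise on the samples that involve this block, namely those with time index $(b-1)M<j<(b+1)M$. Let $v$ be the argument of $\mathcal H$ in (19), and let $\Omega$ be the union of the supports of $u$ and $u^{(i+1)}$ in block $b$. The set $\Omega$ has at most $2k_1$ elements.

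Since $\mathcal H$ gives a best $k_1$-term approximation, $\|(u^{(i+1)}-v)_\Omega\|\le\|(u-v)_\Omega\|$. Hence $r_b^{(i+1)}\le2\|(v-u)_\Omega\|$. Moreover,

$$v-u=(I-\mathbf A^{\mathsf T}\mathbf A)(u^{(i)}-u)+\mathbf A^{\mathsf T}\mathbf e.$$

By (18), the columns of $\mathbf A$ in $\Omega$ form a matrix of norm at most $\sqrt{1+\varepsilon}$, and

$$r_b^{(i+1)}\le\frac16\big(r_{b-1}^{(i)}+r_b^{(i)}+r_{b+1}^{(i)}\big)+2\sqrt{13/12}\,\|\mathbf e_b\|.$$

The first term contracts by a factor $1/2$ in both $\ell_\infty$ and $\ell_2$. Each noise sample belongs to at most two of the vectors $\mathbf e_b$. Summing the geometric series gives the last result, in which $u_b$ denotes block $b$ of $u$.

*Theorem 4:* For the bank and the event of Theorem 2, for every $x\in\mathcal X$ and every noise sequence, the iterates (19) satisfy

$$\sup_br_b^{(i)}\le2^{-i}\sup_b\|u_b\|+5\sup_b\|\mathbf e_b\|,\qquad\|u^{(i)}-u\|\le2^{-i}\|u\|+6\|\mathbf e\|.$$

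The first estimate covers infinite streams with bounded amplitudes, including those of infinite energy. For such streams the fine samples are recovered exactly in the limit when there is no noise. If, in addition, every interval of length $2K_0\Delta$ contains at most $K_0\le L/2$ Diracs, then [8, Th. 2] determines the locations and amplitudes from the fine samples. Our noise bounds concern the stream at resolution $\Delta$ and do not cover this last step.

## VI. Conclusions

One kernel can determine a stream of Diracs, but below the rate $1/(3\Delta)$ it cannot keep both the oversampling factor and the condition number bounded as $K$ grows. No choice of kernel removes this obstruction. A modest enlargement of the architecture does remove it: in the range of resolutions of Theorem 3, order $\log K$ kernels are necessary and sufficient for stable sampling within a constant factor of the optimal rate. These kernels can have compact support, and the reconstruction can be local.

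The results are asymptotic in $K$, and the constants have not been optimized. We do not claim that the exponent $3/10$ is sharp, and Theorem 3 does not depend on its value. We leave open the exact rate for fewer than logarithmically many kernels, and the explicit construction of kernels with the performance of (16).
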